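\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathcal I}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}

\noindent{\LARGE\textbf{Limits to the estimation of direct genetic effects from matched pairs, and the value of a second control}}

\vspace{0.7cm}

\noindent{\small Berzuini \emph{et al.} proposed a $G$-estimator of a controlled direct effect for matched case-control pairs, and asked whether a more efficient estimator exists. We determine how much improvement is possible. We treat a binary exposure in the rare disease limit, with a log-linear risk, a direct effect common to all strata, and no model for how covariates vary between strata. Under regularity conditions we derive the semiparametric efficiency bound, and attain it in closed form. We then find the finite-sample minimax error, for bounded parameters and bounded, nondegenerate variation within strata. If the mediator has a log relative risk of at most one per unit and an overall range $D\ge2$, the error from $n$ pairs has exact order $D^{-1}\log(1+De^{D/2}/\sqrt n)$. With two controls per case it has order $1/\sqrt n$, whatever $D$. A second control can therefore be worth exponentially many pairs. When the range is unbounded, pairs may fail to identify even the sign of the direct effect.}
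\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

A genetic variant $X$ may be associated with both a disease $Y$ and an intermediate trait $M$. One then wants to know whether $X$ would still affect $Y$ if $M$ were held fixed. Regression does not answer this when a confounder $Z$ of $M$ and $Y$ is itself affected by $X$. Vansteelandt \cite{V} treated this problem by $G$-estimation in cohort and unmatched case-control studies. Berzuini \emph{et al.} \cite{B} extended the method to matched pairs, and left open whether their estimator can be made more efficient.

Later work includes regression methods for mediation in matched studies \cite{VT}, and likelihood methods for case-control data with a parametric mediator model \cite{Sa,Do}. Efficiency bounds are known for mediation in random samples \cite{TS}, and for regression coefficients in the presence of stratum effects, where conditional likelihood is efficient \cite{Li,Ha}. These results do not cover the parameter of \cite{B}, which also depends on the unknown distribution of $Z$ in each stratum. We know of no earlier lower bound for it.

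This article gives lower bounds, and estimators that attain them, for a binary exposure under the rare disease model of Section~\ref{model}. Under regularity conditions, averaging the estimating function of \cite{B} over the choice of which member is the case yields an efficient estimator (Theorem~\ref{t1}).

Both estimators weight the pairs by factors that are exponential in the mediator. Our main result, Theorem~\ref{t2}, shows that no method for pairs escapes an exponential cost of this kind. This is so even when the regression coefficients are known and the mediator takes just two adjacent values in each stratum. If variation within strata is bounded, a second control removes the cost. By comparison, the familiar efficiency $k/(k+1)$ of $k$ controls near the null \cite{U} credits a second control with a gain of one third. Theorem~\ref{t3} locates the tail exponent of the mediator at which pairs can cease to identify the effect.

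\section{Motivating study}

The study analysed in \cite{B} comprises 1838 patients with early myocardial infarction. Each was matched to one control on sex, area of origin and profession. The exposure $X$ indicates homozygosity at rs9939609 in the FTO gene, $M$ is body mass index, and $Z$ records exercise and drinking. The direct relative risk was estimated as $0.72$.

That estimate is a ratio of two weighted counts: pairs in which only the case is exposed, and pairs in which only the control is exposed. The weight is $e^{-\hat\gamma M}$, evaluated at the case, where $\hat\gamma$ estimates the log relative risk per unit of $M$. A pair from a lean stratum thus counts for more than an otherwise identical pair from a heavy one. Conditional logistic regression is unaffected by such shifts between strata, so it is natural to ask whether an estimator of the direct effect can share this property.

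\section{Controlled direct effects}\label{model}

Let $V=(X,Z,M)$, with $X\in\{0,1\}$, $Z\in\mathbb R^p$ and $M\in\mathbb R$. Let $W$ denote the matching stratum and $F_w$ the law of $V$ in stratum $w$. Both values of $X$ occur in each stratum. We assume that, over the range of $V$ in the stratum,
\begin{equation}\label{risk}
P(Y=1\mid V=v,W=w)=e^{b_w}r(v),\qquad r(v)=\exp(\delta x+\beta^\top z+\gamma m),
\end{equation}
and write $\theta=(\delta,\beta,\gamma)$. This is the rare disease form of the logistic model fitted in \cite{B}.

Suppose that there is no unmeasured confounding of $X$ given $W$, or of $M$ given $(X,Z,W)$. By the $G$-computation formula \cite{R}, setting $X=x$ and $M=m$ gives the risk $e^{b_w+\delta x+\gamma m}E(e^{\beta^\top Z}\mid X=x,w)$. The controlled direct effect, on the log relative risk scale, is therefore
\begin{equation}\label{psi}
\psi=\delta+\log\frac{E(e^{\beta^\top Z}\mid X=1,w)}{E(e^{\beta^\top Z}\mid X=0,w)}.
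\end{equation}
We assume that it is the same in all strata. The structural model in \cite{B} is printed with $Z$ in the conditioning set, but it is the effect \eqref{psi}, averaged over $Z$, that their estimating equation targets.

Define
\[
T(v)=e^{(\delta-\psi)x+\beta^\top z},\qquad Q(u,v)=(x_u-x_v)\{T(u)-T(v)\}.
\]
For a kernel $g$ and measures $f,f'$, write $g(f,f')=\iint g\,df\,df'$. Call a finite measure $f$ \emph{admissible} if it gives mass to both values of $X$ and $Q(f,f)=0$. Since $Q(F,F)=2\cov_F(X,T)$, Equation~\eqref{psi} says exactly that every $F_w$ is admissible.

A matched set is generated by drawing $w$ from an unknown law $\Pi$. Given $w$, we independently draw a case $V_0$ from $r\,dF_w/F_w(r)$, where $F_w(r)=\int r\,dF_w$, and controls $V_1,\dots,V_k$ from $F_w$. This is exact when controls are sampled from the whole stratum, and is the rare disease limit when they are sampled from non-cases. We observe $n$ independent copies of $(V_0,\dots,V_k)$. As in \cite{B}, the stratum serves only to form the sets.

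A pair $(V_0,V_1)$ has law
\begin{equation}\label{law}
r(u)K(du,dv),\qquad K=\int\frac{F_w\otimes F_w}{F_w(r)}\,d\Pi(w).
\end{equation}
Conversely, let $K$ be any finite or countable sum of terms $f\otimes f$, with each $f$ admissible and $\int r(u)\,dK<\infty$. After normalisation, $K$ arises from a population with one stratum per term.

\section{Efficient estimation from matched pairs}\label{eff}

Since $K$ is symmetric, a member $u$ of the unordered pair $\{u,v\}$ is the case with probability $r(u)/\{r(u)+r(v)\}$. The conditional logistic estimator $\hat\theta$ has score and information
\[
U=\frac{(V_0-V_1)\,r(V_1)}{r(V_0)+r(V_1)},\qquad \I=E(UU^\top).
\]
The estimator $\hat\psi_G$ of \cite{B} sets to zero the sample mean of
\[
B=(X_0-X_1)\exp(-\psi X_0-\gamma M_0)
\]
at $\gamma=\hat\gamma$. Because $r(V_0)B=(X_0-X_1)T(V_0)$, the mean of $B$ given the unordered pair is
\[
H=\frac{Q(V_0,V_1)}{r(V_0)+r(V_1)},
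\]
and $E(B)=E(H)=\frac12\int Q\,dK=0$. Using $H$ in place of $B$ gives
\begin{equation}\label{new}
\hat\psi=\hat\delta+\log\frac{\sum e^{\hat\beta^\top Z_+}/\{\hat r(V_0)+\hat r(V_1)\}}{\sum e^{\hat\beta^\top Z_-}/\{\hat r(V_0)+\hat r(V_1)\}}.
\end{equation}
The sums run over pairs discordant for $X$, and $Z_+$ and $Z_-$ belong to the exposed and the unexposed member. Put
\[
\omega=E\{X_0(1-X_1)e^{-\psi-\gamma M_0}\},\qquad d=E(\partial H/\partial\theta).
\]

\begin{theorem}\label{t1}
In the model of Section~\ref{model} with $k=1$, suppose that:
\begin{itemize}
\item[(a)] $Z$ is bounded, $M_0$ and $M_1$ have all exponential moments, and $\I$ is nonsingular;
\item[(b)] $\var(\beta^\top Z\mid X=x,W=w)$ is bounded away from zero over $x$ and $w$;
\item[(c)] all $F_w$ are dominated by a measure $\nu$ that is finite on bounded sets, and the density of the pair with respect to $\nu\otimes\nu$ is bounded away from zero on bounded sets.
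\end{itemize}
Then the semiparametric efficiency bound for $\psi$ is
\[
v^*=\frac{E(H^2)+d^\top\I^{-1}d}{\omega^2},
\]
and $\sqrt n(\hat\psi-\psi)$ converges in law to $N(0,v^*)$. The asymptotic variance of $\hat\psi_G$ is $v^*+E(R^2)/\omega^2$, where $R$ is the residual from the linear regression of $B-H$ on $U$.
\end{theorem}

The proof is in Appendix 2. Conditioning on a statistic that is sufficient for the nuisance parameter is a classical route to efficiency in mixtures \cite{Li}. Here, however, the conditional likelihood does not involve $\psi$ at all. The additional step is to show that $H$ is, up to a constant factor, the only unbiased estimating function of the unordered pair.

{\small
\begin{description}
\item[\rm EXAMPLE 1:] let $X$ and $Z$ be independent fair coins, with $\delta=\psi=0$ and $e^\beta=3$. Let $M$ be the sum of a stratum effect, distributed as $N(0,\sigma^2)$ under $\Pi$, and an independent $N(0,\tau^2)$ error. Conditions (a)--(c) hold for $\tau>0$. Put $\lambda=e^{\gamma^2\sigma^2}$ and let $\tau\to0$.

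By the symmetry $X\leftrightarrow1-X$, estimating $\beta$ and $\gamma$ affects neither variance. After dividing $B$ and $H$ by $e^{\gamma^2\sigma^2/2}$, we have $\omega=1/4$, $E(B^2)=\lambda/2$, $E(H^2)=\lambda/16$, $d_\delta=7/32$ and $\I_{\delta\delta}=7/64$. Hence $\hat\psi_G$ has asymptotic variance $8\lambda$, while $v^*=7+\lambda$. The gain approaches a factor of eight, but the exponential growth remains.
\end{description}}

\section{Estimation with one control or two}\label{minimax}

With two controls, the ratio in \eqref{psi} can be estimated from the controls alone:
\begin{equation}\label{two}
\check\psi=\hat\delta+\log\frac{\sum e^{\hat\beta^\top Z_+}}{\sum e^{\hat\beta^\top Z_-}}.
\end{equation}
The sums now run over sets whose two \emph{controls} are discordant for $X$, and $Z_\pm$ belong to those controls. Learning about intermediate variables from controls is standard \cite{VT}. The question is how well a pair can imitate this estimator.

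Fix $\kappa\ge5$ and $p\ge1$. Let $\mathcal P(D)$ be the class of populations of Section~\ref{model} in which:
\begin{itemize}
\item $|\gamma|\le1$, and $\psi$, $\delta$ and the coordinates of $\beta$ and $Z$ lie in $[-\kappa,\kappa]$;
\item within each stratum, $M$ lies in an interval of length $\kappa$, and the covariance matrix of $V$ has smallest eigenvalue at least $1/\kappa$;
\item over all strata, $M$ lies in an interval of length $D$.
\end{itemize}
The bound on $\gamma$ fixes the unit of $M$. Only variation \emph{between} strata can grow with $D$. Let
\[
\mathcal R_k(n,D)=\inf_{\tilde\psi}\ \sup_{\mathcal P(D)}E|\tilde\psi-\psi|,
\]
where the infimum is over all estimators based on $n$ sets with $k$ controls each.

\begin{theorem}\label{t2}
There are constants $0<c<C$, depending only on $\kappa$ and $p$, such that for all $n\ge2$ and $2\le D<\infty$,
\begin{equation}\label{rate}
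c\rho\le\mathcal R_1(n,D)\le C\rho,\qquad \rho=\frac1D\log\Big(1+\frac{De^{D/2}}{\sqrt n}\Big),
\end{equation}
whereas for every $k\ge2$,
\[
c/\sqrt n\le\mathcal R_k(n,D)\le C/\sqrt n.
\]
The lower bound in \eqref{rate} holds even if $\theta$ is known and $M$ takes only two consecutive integer values in each stratum.
\end{theorem}

Thus a guaranteed error of $\eta$ requires at least $e^{(1-2\eta/c)D}$ pairs, while of the order of $\eta^{-2}$ sets with two controls suffice.

For $n\ge D^2e^D$, the rate $\rho$ has order $e^{D/2}/\sqrt n$. For smaller samples it pays to trade variance for bias. In all cases the rate is attained by the estimating equation of \cite{B} with $\hat\gamma$ replaced by
\[
\tilde\gamma=(1-\alpha)\hat\gamma,\qquad\alpha=\min(1,2\rho),
\]
together with the sample splitting and truncation described in Appendix 3. Raising weights to a power below one is a known device \cite{Sh}. The theorem shows that, up to constants, nothing does better here in the worst case.

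No comparable gain from extra controls is available to conditional logistic regression. Its information per set is
\[
\I_k=\frac k2\int\frac1{F_w(r)}\,E_w\Big\{\frac{r(V_0)r(V_1)(V_0-V_1)(V_0-V_1)^\top}{r(V_0)+\dots+r(V_k)}\Big\}\,d\Pi(w),
\]
where under $E_w$ all $k+1$ members are drawn independently from $F_w$. Dropping terms from the denominator gives $\I_k\le k\I_1$. For that analysis, a set with two controls is never worth more than two pairs.

{\small
\begin{description}
\item[\rm EXAMPLE 2:] add a second control in Example 1, and fit $\hat\theta$ to the full sets. The influence function of \eqref{two} is $U_\delta/\I_{\delta\delta}+Q(V_1,V_2)$, with $U$ and $\I$ now referring to triples. As $\tau\to0$ we have $\I_{\delta\delta}=16/105$, $E(Q^2)=1$ and $E(U_\delta Q)=-11/140$. The asymptotic variance is $209/32$ for every $\sigma$. Table~\ref{tab} compares the three estimators.
\end{description}}

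\begin{table}[ht]
\centering
\begin{tabular}{l|rrrrr}
\hline
$|\gamma|\sigma$&0&0.5&1&2&3\\
\hline
one control, $G$-estimator of \cite{B}&8.0&10.3&21.7&436.8&64825\\
one control, efficiency bound&8.0&8.3&9.7&61.6&8110\\
two controls, estimator \eqref{two}&6.5&6.5&6.5&6.5&6.5\\
\hline
\end{tabular}
\caption{\small Asymptotic variance per matched set in Examples 1 and 2.\label{tab}}
\end{table}

The lower bound rests on a chain of strata, each of which spans two adjacent levels of $M$. Changing $\psi$ leaves an imbalance in \eqref{psi} at each link. A pair whose members share a level may have come from the link above or the link below, so the imbalance can be passed down the chain without altering the data. It becomes visible only at the lowest level, where cases are exponentially scarce. If the chain has no end, it never becomes visible.

\begin{theorem}\label{t3}
Consider the class $\mathcal P(\infty)$, in which the overall range of $M$ is unrestricted.
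\begin{itemize}
\item[(i)] Sets with two controls always identify $\psi$.
\item[(ii)] Pairs identify $\psi$ if $E(e^{-t\gamma M_0})<\infty$ for every $t\in(0,1)$.
\item[(iii)] For each $t\in(0,1)$ there is a law of pairs, with $E(e^{-t\gamma M_0})<\infty$, that is compatible with every $\psi$ in a neighbourhood of zero. The populations generating it have the same $\theta$.
\end{itemize}
\end{theorem}

Heavy-tailed inverse weights are known to slow rates of convergence \cite{KT}. In (iii) identification itself is lost, although positivity holds uniformly over each stratum's range of covariates. Theorems~\ref{t2} and~\ref{t3} are proved in Appendix 3.

\section{Back to the motivating study}

The adjusted odds ratio per unit of body mass index reported in \cite{B} is $1.14$, so that $\hat\gamma\approx0.13$. We have not had access to the individual data. For illustration, a standard deviation between strata of two units would give $\lambda\approx1.07$, and one of four units $\lambda\approx1.32$. The penalty in that study is therefore likely to be mild. The estimator \eqref{new} could be computed from the regression already fitted there.

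The choice of design matters more when the mediator has a strong effect and differs widely between small strata, such as sibships. When strata are coarse enough to contain several pairs, merging those pairs supplies a second control at no cost.

\section{Discussion}

For a binary exposure and a rare disease, we have answered the question of efficiency raised in \cite{B}. The $G$-estimator can be improved, and Theorem~\ref{t1} says exactly by how much in large samples. Its exponential sensitivity to differences between strata, however, belongs to the paired design and is shared in the worst case by every estimator.

Several restrictions should be kept in mind. The estimators \eqref{new} and \eqref{two} use the whole of model \eqref{risk}, whereas the $G$-estimator uses it only through $\hat\gamma$. A correct model relating the level of the mediator to measured matching variables would supply information that our model excludes. We have also assumed that selection depends only on disease status and stratum. Finally, for two or more controls we have found the minimax rate but not the exact efficiency bound.

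\small

\section*{Appendix 1: Mixtures of admissible strata}

We first record how to change the parameters while keeping a stratum admissible. Let the law $F$ be admissible for $(\theta_0,\psi_0)$, with $Z$ bounded and $\var_F(\beta_0^\top Z\mid X=1)>0$. Put
\begin{equation}\label{tilt}
dF^{\theta,\psi}=\big[1+\zeta x\{e^{\beta_0^\top z}-E_F(e^{\beta_0^\top Z}\mid X=1)\}\big]\,dF,
\end{equation}
where
\[
\zeta=\frac{e^{\psi-\delta}E_F(e^{\beta^\top Z}\mid X=0)-E_F(e^{\beta^\top Z}\mid X=1)}{\cov_F(e^{\beta^\top Z},e^{\beta_0^\top Z}\mid X=1)}.
\]
The coefficient $\zeta$ is smooth near $(\theta_0,\psi_0)$ and vanishes there. Hence $F^{\theta,\psi}$ is a probability law for nearby parameters, and substitution shows that it satisfies \eqref{psi}.

In the next lemma we identify a measure with its $\nu$-density.

\begin{lemma}\label{l1}
Let $\nu$ be a finite measure on a bounded set $\Omega$, and suppose that $T$ is not almost everywhere constant on either $\Omega_x=\Omega\cap\{X=x\}$. Let $f_*$ be admissible, bounded, and bounded away from zero. If a symmetric integrable kernel $g$ satisfies $g(f,f)=0$ for all admissible $f$ near $f_*$ in $L^\infty(\nu)$, then $g$ is a constant multiple of $Q$ almost everywhere.
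\end{lemma}

\noindent\emph{Proof.} Let $L(t)$ be the space of bounded $h$ with $\int_{\Omega_x}(T-t)h\,d\nu=0$ for $x=0,1$. Its positive elements are admissible, and $f_*\in L(t_*)$ for some $t_*$. Multiplying $f_*$ on $\Omega_x$ by $1+(t-t_*)(T-t_*)/\var_{f_*}(T\mid X=x)$ gives an element of $L(t)$. So for $t$ near $t_*$, the quadratic form $g(h,h)$ vanishes on a nonempty open subset of $L(t)$. It then vanishes on all of $L(t)$, and by polarisation
\begin{equation}\label{polar}
g(h,h')=0\qquad\text{for }h,h'\in L(t).
\end{equation}

Suppose that the four integrals $\int_{\Omega_x}h\,d\nu$ and $\int_{\Omega_x}Th\,d\nu$ vanish. Then $h$ lies in every $L(t)$. Since $L(t)+L(t')=L^\infty(\nu)$ for $t\ne t'$, we obtain $g(h,\cdot)=0$. Thus $g$ depends on each argument only through these four integrals. By symmetry, on $\Omega_x\times\Omega_y$ it has the form
\[
g(u,v)=a_{xy}+b_{xy}T(u)+b_{yx}T(v)+c_{xy}T(u)T(v).
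\]
Apply \eqref{polar} to $h,h'$ of unit integral, supported on $\Omega_x$ and $\Omega_y$. This gives $a_{xy}+(b_{xy}+b_{yx})t+c_{xy}t^2=0$ on an interval. Hence $a_{xy}=c_{xy}=0$ and $b_{xy}=-b_{yx}$, so that $g=b_{10}Q$. \hfill$\square$

\medskip

Now take $\delta=0$, $e^\beta=3$, $\gamma=1$, and the eight points with $x,z\in\{0,1\}$ and $m\in\{0,-1\}$. Kernels and measures on pairs become $8\times8$ matrices, with entrywise inner product $\langle\cdot,\cdot\rangle$. Write $Q_\psi$ to show the dependence on $\psi$. Let $\mathcal A_\psi$ be the set of probability vectors that are admissible for $\psi$ and have all entries above $1/10$.

\begin{lemma}\label{l2}
There exist $c_0>0$ and an average $K^\circ$ of matrices $f\otimes f$, $f\in\mathcal A_0$, with the following property. If $|\psi|\le c_0$, and $N$ is symmetric with $\langle Q_\psi,N\rangle=0$ and all entries within $c_0$ of those of $K^\circ$, then $N$ is a positive combination of 35 matrices $f\otimes f$ with $f\in\mathcal A_\psi$.
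\end{lemma}

\noindent\emph{Proof.} Apply Lemma~\ref{l1} at the uniform vector. It shows that the matrices $f\otimes f$, $f\in\mathcal A_0$, span the hyperplane orthogonal to $Q_0$ in the 36-dimensional space of symmetric matrices. Choose a basis $f_l\otimes f_l$, $l=1,\dots,35$, and let $K^\circ$ be its average.

By \eqref{tilt}, each $f_l$ extends to a continuous curve $f_l(\psi)\in\mathcal A_\psi$. For small $\psi$, the matrices $f_l(\psi)\otimes f_l(\psi)$ and $Q_\psi$ form a basis of the symmetric matrices. The coordinates of $N$ in this basis are continuous in $(N,\psi)$, and equal $(1/35,\dots,1/35,0)$ at $(K^\circ,0)$. The first 35 therefore stay positive nearby. The last is zero whenever $\langle Q_\psi,N\rangle=0$. \hfill$\square$

\section*{Appendix 2: Proof of Theorem~\ref{t1}}

\paragraph{The two estimators.} By (a), the functions $U,B,H$ and their first two parameter derivatives are locally dominated by a square-integrable function of the form $C\exp\{C(|M_0|+|M_1|)\}$. We have $E(\partial U/\partial\theta)=-\I$ and $E(\partial H/\partial\psi)=E(\partial B/\partial\psi)=-\omega<0$. The estimator $\hat\theta$ is consistent by concavity, and the explicit formulas for $\hat\psi$ and $\hat\psi_G$ then give their consistency. Taylor expansion shows that they are asymptotically linear, with influence functions
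\[
\phi=\frac{H+d^\top\I^{-1}U}{\omega},\qquad \phi_G=\frac{B+E(\partial B/\partial\theta)^\top\I^{-1}U}{\omega}.
\]
Both $U$ and $B-H$ have mean zero given the unordered pair, so they are orthogonal to $H$. In particular $E(\phi^2)=v^*$.

The function $H$ is the mean of $B$ under a conditional law whose score is $U$. Differentiating gives $d=E(\partial B/\partial\theta)+E(BU)$. Therefore $\phi_G-\phi=R/\omega$, where $R=B-H-E(BU)^\top\I^{-1}U$. As $R$ is orthogonal to $U$ and $H$, the variance formula for $\hat\psi_G$ follows.

\paragraph{Submodels.} For the lower bound we use Theorems 25.20 and 25.21 of \cite{vdV}. They apply when the scores of a family of one-sided paths, differentiable in quadratic mean, form a convex cone. Suppose that $\phi$ lies in the closed linear span of this cone, and that the derivative of $\psi$ along a path with score $S$ is $E(\phi S)$. Then $E(\phi^2)$ bounds below both the asymptotic variance of regular estimators and the local asymptotic minimax squared error of all estimators.

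Apply \eqref{tilt} to every $F_w$, and let $K^{\theta,\psi}$ be the resulting mixture \eqref{law}, with the weights $d\Pi(w)/F_w(r)$ held at their true values. By (a) and (b), the first two derivatives of $\zeta$ are bounded uniformly in $w$ near the true parameters. The density $dK^{\theta,\psi}/dK$ is a weighted average over $w$ of products of two tilting factors. It is therefore symmetric, with bounded first and second derivatives.

Next let $\Omega$ be a ball in the covariate space. Take any stratum, and let $t_*$ be the mean of $T$ in it. By (b), the four sets $\{X=x,T>t_*\}$ and $\{X=x,T<t_*\}$ meet $\Omega$ in positive $\nu$-measure once the ball is large enough. Reweighting these sets gives an $f_*$ as in Lemma~\ref{l1}. Let $\mathcal F$ consist of the admissible probability densities that are bounded above and away from zero on such a ball, and vanish outside it.

For finitely many $f_l\in\mathcal F$ and $t_l\ge0$, consider the law proportional to
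\[
e^{\theta^\top u}\Big\{K^{\theta,\psi}+\sum_lt_l\,f_l^{\theta,\psi}\otimes f_l^{\theta,\psi}\Big\}(du,dv).
\]
It belongs to the model and has direct effect $\psi$. By (c), each $d(f_l\otimes f_l)/dK$ is bounded. With the exponential moments in (a), this makes every ray in $(\theta,\psi,t)$ from the true law differentiable in quadratic mean. The scores form the convex cone generated by $\pm S_\psi$, the coordinates of $\pm S_\theta$, and the $S_f$ for $f\in\mathcal F$. Here $S_\psi$ and $S_\theta-V_0$ are symmetric in the pair, and $S_f$ is $d(f\otimes f)/dK$ minus its mean.

The identities $E(U)=0$ and $E(H)=0$ hold along each ray. Differentiating them, for a ray with velocity $(\dot\theta,\dot\psi)$ and score $S$, gives
\[
E(US)=\I\dot\theta,\qquad E(HS)=\omega\dot\psi-d^\top\dot\theta.
\]
Hence $E(\phi S)=\dot\psi$.

\paragraph{The span of the scores.} Let $h$ be a symmetric, square-integrable function of the pair, with mean zero, that is orthogonal to $S_\psi$ and to every $S_f$. Put $g(u,v)=h(u,v)\{r(u)+r(v)\}$, which is integrable on bounded sets by (c). Then $g(f,f)=2E(hS_f)=0$ for every $f\in\mathcal F$. Lemma~\ref{l1}, applied on increasing balls, shows that $g$ is a multiple of $Q$. Thus $h$ is a multiple of $H$. Since $E(HS_\psi)=\omega\ne0$, we conclude that $h=0$.

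The closed span of the scores therefore contains every symmetric square-integrable function with mean zero. In particular it contains $H$. It also contains $S_\theta-U$, because $V_0-U$ is symmetric. So it contains $U$, and hence $\phi$. \hfill$\square$

\section*{Appendix 3: Proofs of Theorems~\ref{t2} and~\ref{t3}}

Constants $c$ and $C$ depend only on $\kappa$ and $p$, and may change from line to line. Put $y=De^{D/2}/\sqrt n$, so that $e^{\rho D}=1+y$. Since $1+De^{D/2}\le e^D$, we have $0<\rho\le1$. We shall use the elementary inequalities
\begin{equation}\label{log}
\frac y{1+y}\le\log(1+y)\le\frac y{\sqrt{1+y}}.
\end{equation}

\paragraph{Lower bound for pairs.} We take $p=1$; for larger $p$, append independent fair coins with zero coefficients. Use the parameters of Lemma~\ref{l2}, so that $r(v)=3^ze^m$. Each $f\in\mathcal A_\psi$ dominates $4/5$ times the uniform law, so its covariance matrix has eigenvalues at least $1/5$. The entries of $K^\circ$ exceed $1/100$ and sum to one.

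Let $J=\lfloor D\rfloor$. For $0\le j<J$, let $K_j$ be the copy of $K^\circ$ on the mediator values $\{-j,-j-1\}$. For $0\le j\le J$, let $\Gamma_j$ put unit mass on each ordering of the two points $(x,z,m)=(1,1,-j)$ and $(0,0,-j)$. As $Q_\psi$ does not involve $m$, and $\langle Q_0,K^\circ\rangle=0$,
\[
\langle Q_\psi,K_j\rangle=2A(e^{-\psi}-1),\qquad\langle Q_\psi,\Gamma_j\rangle=2(3e^{-\psi}-1),
\]
where $A=\sum_{x_u=1,\,x_v=0}3^{z_u}K^\circ(u,v)\le3/4$. Put $s=A(e^\psi-1)/(3-e^\psi)$, so that
\begin{equation}\label{balance}
\langle Q_\psi,K_j\rangle+s\langle Q_\psi,\Gamma_i\rangle=0\qquad\text{for all }i,j.
\end{equation}
Reducing $c_0$ if necessary, we have $|s|\le|\psi|$ for $|\psi|\le c_0$.

Fix $a\in(0,1]$. Define masses $\mu_j$, with partial sums $\Sigma_j=\sum_{i<j}\mu_i$, by
\[
\mu_0=1,\qquad\mu_j=a\Sigma_j\quad(1\le j\le J-2),\qquad\mu_{J-1}=\Sigma_{J-1}.
\]
Then $\Sigma_{j+1}\le2\mu_j/a$ for every $j$. Also $\mu_{J-1}=(1+a)^{J-2}$ and $\Sigma_J=2\mu_{J-1}$. For $|\psi|\le c_0a/2$, set
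\[
N_j=\mu_jK_j+s(\Sigma_{j+1}\Gamma_{j+1}-\Sigma_j\Gamma_j).
\]
By \eqref{balance}, $\langle Q_\psi,N_j\rangle=0$. The entries of $N_j/\mu_j-K_j$ are at most $2|s|/a\le c_0$ in absolute value. Lemma~\ref{l2} therefore represents $N_j$ as a mixture of strata, each with direct effect $\psi$. The sum telescopes:
\begin{equation}\label{tele}
K(\psi):=\sum_{j<J}N_j=K(0)+s\Sigma_J\Gamma_J.
\end{equation}
Let $p_\psi(u,v)=r(u)K(\psi)(u,v)$. Its normalisation $P_\psi$ is the law of a pair from a population in $\mathcal P(D)$ with direct effect $\psi$.

The arrays $p_\psi$ and $p_0$ differ in just two entries. At these, $r(u)$ equals $3e^{-J}$ and $e^{-J}$, and $K(0)\ge\mu_{J-1}/100$. Hence, in Euclidean norm,
\[
\|\sqrt{p_\psi}-\sqrt{p_0}\|^2\le\sum_{p_0>0}\frac{(p_\psi-p_0)^2}{p_0}\le\frac{400e^{-J}s^2\Sigma_J^2}{\mu_{J-1}}\le1600\,\psi^2e^{-(1-a)J}.
\]
The term $j=0$ alone gives $\|\sqrt{p_0}\|^2\ge e^{-1}$. Normalising two vectors multiplies their distance by at most 2 divided by the norm of either one. So the Hellinger distance $h=\|\sqrt{P_\psi}-\sqrt{P_0}\|$ satisfies $h^2\le C\psi^2e^{-(1-a)D}$.

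Choose $a=\rho$ and $\psi=c_1\rho$, with $0<c_1\le c_0/2$. By \eqref{log},
\[
nh^2\le Cc_1^2\,\frac{(1+y)\log^2(1+y)}{y^2}\le Cc_1^2.
\]
For small $c_1$, the total variation distance between the two laws of $n$ pairs is at most $\sqrt n\,h\le1/2$. Integrating $|\tilde\psi|+|\tilde\psi-\psi|\ge\psi$ against the smaller of the two densities gives $E_0|\tilde\psi|+E_\psi|\tilde\psi-\psi|\ge\psi/2$, for any estimator $\tilde\psi$. This is Le Cam's two-point argument, and it yields $\mathcal R_1(n,D)\ge c_1\rho/4$.

The same bound holds when controls are sampled from non-cases. Indeed, the intercepts $b_w$ may be chosen to give every stratum prevalence $\epsilon$. Excluding cases then changes the law of the sample by at most $n\epsilon$ in total variation, and $\epsilon$ is arbitrary.

\paragraph{Estimation of $\theta$.} Let $\hat\theta$ maximise the conditional likelihood of $\lfloor n/2\rfloor$ pairs over the parameter box of $\mathcal P(D)$. This likelihood depends only on the differences $\Delta=V_0-V_1$, which are bounded uniformly in $D$. Within each stratum, $r/F_w(r)$ is bounded above and away from zero. Hence the eigenvalues of $E(\Delta\Delta^\top)$ are at least $c$.

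By Chebyshev's inequality, outside an event of probability $C/n$ the sample mean of $\Delta\Delta^\top$ has eigenvalues at least $c/2$. The average log likelihood is then uniformly strongly concave on the box. It follows that $|\hat\theta-\theta|\le C|\bar U|$, where $\bar U$ is the average score at $\theta$. Thus
\begin{equation}\label{theta}
E|\hat\theta-\theta|\le C/\sqrt n.
\end{equation}

\paragraph{Upper bound for pairs.} Condition on this $\hat\theta$, and let $\tilde\gamma=(1-\alpha)\hat\gamma$. On the remaining pairs, compute the means $\bar B_1,\bar B_0$ of
\[
B_1=X_0(1-X_1)e^{-\tilde\gamma M_0},\qquad B_0=(1-X_0)X_1e^{-\tilde\gamma M_0}.
\]
Let $\tilde\psi$ be $\log(\bar B_1/\bar B_0)$ truncated to $[-\kappa,\kappa]$, or zero if either mean vanishes. We have
\[
E(B_x\mid w)=\frac{F_w(X=0)F_w(X=1)}{F_w(r)}\,E\big\{e^{\delta x+\beta^\top Z+(\gamma-\tilde\gamma)M}\mid X=x,w\big\}.
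\]
By \eqref{psi}, and because $M$ varies by at most $\kappa$ in a stratum, the log ratio of these two quantities is within $\kappa|\gamma-\tilde\gamma|$ of $\psi$. This property survives integration over $w$:
\begin{equation}\label{bias}
\big|\log\{E(B_1)/E(B_0)\}-\psi\big|\le\kappa|\gamma-\tilde\gamma|.
\end{equation}

Next, $P(B_x>0)\ge c$, and the positive values of $B_x$ differ by a factor of at most $e^{(1-\alpha)D}$. Therefore
\[
\frac{E(B_x^2)}{\{E(B_x)\}^2}\le\frac{\sup B_x}{E(B_x)}\le Ce^{(1-\alpha)D}.
\]
Put $\xi_x=\bar B_x/E(B_x)-1$. If both $|\xi_x|\le1/2$, then $|\tilde\psi-\psi|\le\kappa|\gamma-\tilde\gamma|+2|\xi_0|+2|\xi_1|$. Otherwise $|\tilde\psi-\psi|\le2\kappa\le4\kappa(|\xi_0|+|\xi_1|)$. Using $|\gamma-\tilde\gamma|\le\alpha+|\hat\gamma-\gamma|$ and \eqref{theta}, we obtain, unconditionally,
\[
E|\tilde\psi-\psi|\le C\big\{\alpha+e^{(1-\alpha)D/2}/\sqrt n\big\}.
\]
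If $\alpha=2\rho$, the second term in braces equals $y/\{D(1+y)\}$, which is at most $\rho$ by \eqref{log}. If $\alpha=1$, then $\rho\ge1/2$ and the trivial bound $2\kappa$ suffices. This proves \eqref{rate}.

\paragraph{Two or more controls.} Estimate $\theta$ as above, from the case and the first control. Let $B_1'=e^{\beta^\top Z_+}$ and $B_0'=e^{\beta^\top Z_-}$ when the first two controls are discordant for $X$, and let both be zero otherwise. Then
\[
E(B_x'\mid w)=2F_w(X=0)F_w(X=1)\,E(e^{\beta^\top Z}\mid X=x,w),
\]
so that
\begin{equation}\label{id}
E(B_1')/E(B_0')=e^{\psi-\delta}.
\end{equation}
These variables are bounded, with means at least $c$. Replacing $\beta$ by $\hat\beta$ changes the log ratio of their sample means by at most $C|\hat\beta-\beta|$. The preceding truncation argument and \eqref{theta} give error at most $C/\sqrt n$ for the truncated version of \eqref{two}.

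For the lower bound, take a single stratum in which the coordinates of $V$ are independent fair coins. Let $\beta=0$, $\gamma=0$ and $\delta=\psi\in\{0,c/\sqrt n\}$. Only the exposure of the case is informative, and it is Bernoulli with log odds $\psi$. The two-point argument gives a lower bound of order $1/\sqrt n$, uniformly in $k$. Theorem~\ref{t2} is proved. \hfill$\square$

\paragraph{Identification.} Throughout $\mathcal P(\infty)$, the expected conditional log likelihood is strictly concave, so it identifies $\theta$. Part (i) of Theorem~\ref{t3} then follows from \eqref{id}. For (ii), take $\tilde\gamma=t\gamma$ in \eqref{bias}. Both expectations are finite and positive, and letting $t\uparrow1$ recovers $\psi$ from the law of the pair.

For (iii), choose $a\in(0,1]$ with $1+a<e^{1-t}$. Use the construction of the lower bound with no last link, so that $\mu_j=a\Sigma_j=a(1+a)^{j-1}$ for all $j\ge1$. Each entry of $\sum_jN_j$ receives at most two contributions, and the boundary term in \eqref{tele} is absent. Hence $K(\psi)=K(0)$ for all $|\psi|\le c_0a/2$. Finally, $\sum_j\mu_je^{-(1-t)j}<\infty$. This shows both that $r(u)K(0)$ can be normalised and that $E(e^{-tM_0})<\infty$. \hfill$\square$

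\begin{thebibliography}{99}

\bibitem{B} C. Berzuini, S. Vansteelandt, L. Foco, R. Pastorino and L. Bernardinelli. Direct genetic effects and their estimation from matched case-control data. arXiv:1112.5130, 2011.

\bibitem{Do} M. Doretti, M. Genb\"ack and E. Stanghellini. Mediation analysis with case-control sampling: identification and estimation in the presence of a binary mediator. \emph{Biometrical Journal}, 66:2300089, 2024.

\bibitem{Ha} J. Hahn. A note on the efficient semiparametric estimation of some exponential panel models. \emph{Econometric Theory}, 13:583--588, 1997.

\bibitem{KT} S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78:2021--2042, 2010.

\bibitem{Li} B. G. Lindsay. Efficiency of the conditional score in a mixture setting. \emph{Annals of Statistics}, 11:486--497, 1983.

\bibitem{R} J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling}, 7:1393--1512, 1986.

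\bibitem{Sa} G. A. Satten, S. W. Curtis, C. Solis-Lemus, E. J. Leslie and M. P. Epstein. Efficient estimation of indirect effects in case-control studies using a unified likelihood framework. bioRxiv, doi:10.1101/2021.07.16.452552, 2021.

\bibitem{Sh} H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{Journal of Statistical Planning and Inference}, 90:227--244, 2000.

\bibitem{TS} E. J. Tchetgen Tchetgen and I. Shpitser. Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. \emph{Annals of Statistics}, 40:1816--1845, 2012.

\bibitem{U} H. K. Ury. Efficiency of case-control studies with multiple controls per case: continuous or dichotomous data. \emph{Biometrics}, 31:643--649, 1975.

\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

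\bibitem{VT} T. J. VanderWeele and E. J. Tchetgen Tchetgen. Mediation analysis with matched case-control study designs. \emph{American Journal of Epidemiology}, 183:869--870, 2016.

\bibitem{V} S. Vansteelandt. Estimating direct effects in cohort and case-control studies. \emph{Epidemiology}, 20:851--860, 2009.

\end{thebibliography}

\end{document}
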